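# Nonnegative inertia does not improve the worst-case order of extragradient methods with bounded stepsizes for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inertial terms are added to extragradient methods for equilibrium problems in order to speed them up. We prove that they cannot improve the worst-case order of the residual on monotone Lipschitz variational inequalities, provided that the inertial parameters are nonnegative, the extrapolation stepsizes are bounded and the method starts at rest. For every $n$ there is one linear problem, which can be taken strongly monotone, on which the residual after $n$ iterations is at least of order $n^{-1/2}$ for all such parameters. The inertial parameters may be arbitrarily large, depend on the problem and involve all past iterates. More generally, let the trial points contain corrections of arbitrary sign and total weight at most $m/L$, where $L$ is the Lipschitz constant and $1\le m\le n$. Then the optimal order is $(mn)^{-1/2}$, and it is attained without inertia. For unbounded stepsizes, with the update stepsize at least as large as the extrapolation stepsize, the optimal order on bilinear problems is $n^{-2/3}$, again with or without nonnegative inertia.

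**Keywords** Equilibrium problem · Variational inequality · Inertial extragradient method · Lower complexity bound · Harmonic measure

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 90C60

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a bifunction $f:H\times H\to\mathbb R$ that vanishes on the diagonal. The associated equilibrium problem (Blum and Oettli 1994) is to

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{1}$$

For $f(x,y)=\langle F(x),y-x\rangle$ this is a variational inequality. If also $C=H$, it is the equation $F(x)=0$, and accuracy is measured by the residual $\|F(x)\|$.

The extragradient method of Korpelevich (1976) was carried over to (1) by Tran et al. (2008). Following Polyak (1964), Nesterov (1983) and Alvarez and Attouch (2001), such methods are often equipped with inertial terms, which may involve two or more past iterates (Vinh and Muu 2019; Dong et al. 2019). Hai et al. (2024) combined inertia with self-adaptive stepsizes that are allowed to increase. For the equation $F(x)=0$ their method reads

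$$t_k=u_k+\rho(u_k-u_{k-1}),\qquad v_k=t_k-\lambda_kF(t_k),\qquad u_{k+1}=t_k-\lambda_kF(v_k). \tag{2}$$

They proved $R$-linear convergence for strongly pseudomonotone problems when $\rho$ is small. They also reported faster convergence for a larger $\rho$ that their theorem does not cover. This raises the question of how fast such a method can become when the inertia is chosen in the best possible way.

There is room for improvement. Let $F$ be monotone and $L$-Lipschitz continuous, and let $R$ bound the initial distance to a solution. The extragradient method has residual $O(LR/\sqrt n)$ after $n$ iterations (Gorbunov et al. 2022; see Cai et al. 2022 for the constrained case). The optimal order is $LR/n$. It is attained by anchored methods, and by momentum methods with an additional correction term (Kim 2021; Yoon and Ryu 2021; Lee and Kim 2021). In convex minimization, inertia alone closes the corresponding gap.

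The negative results known to us cover restricted choices of parameters. Golowich et al. (2020a, b), building on Arjevani et al. (2016), proved a lower bound of order $n^{-1/2}$ for methods with time-invariant coefficients and fixed memory. Time-varying coefficients can break this bound. Without inertia, Wu et al. (2026) obtained the rate $O(n^{-2/3+\varepsilon})$ on bilinear problems by using unbounded stepsizes in (2), and they proved a lower bound $\Omega(n^{-2/3-\varepsilon})$ for predetermined schedules. Poon and Liang (2020) and Maulén et al. (2022) gave examples in which inertia fails to help. Related limits for the heavy-ball method in minimization are due to Goujaud et al. (2023) and Ma and Zhang (2026).

In this work the inertial parameters are arbitrary nonnegative numbers, the memory is unlimited and the method starts at rest. No stability condition is imposed. The hard problem is fixed before the parameters are chosen, so the bounds also apply to self-adaptive rules and to parameters tuned with full knowledge of the problem. We prove the following.

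1. If the trial points contain corrections of total weight at most $m/L$, with $1\le m\le n$, the optimal worst-case residual for monotone equations has order $LR/\sqrt{mn}$. This order is attained without inertia (Theorems 3.1 and 3.2). In particular, bounded extrapolation stepsizes give the order $n^{-1/2}$ (Theorem 4.1).
2. For $\gamma$-strongly monotone problems with $m\gamma/L$ small, the lower bound holds with an additional factor $e^{-O(n\gamma/L)}$. These problems satisfy all the assumptions of Hai et al. (2024).
3. If the stepsizes are unbounded and the update stepsize is at least the extrapolation stepsize, the optimal order on bilinear problems is $LRn^{-2/3}$. It is again attained without inertia (Theorem 4.2). For a known horizon, this also removes the $\varepsilon$ from both bounds of Wu et al. (2026).

These results concern orders of magnitude. They do not exclude a gain by a constant factor, or a larger gain on special classes such as gradient mappings.

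Potential theory is a classical tool for linear iterations (Nevanlinna 1993). Our argument is in the spirit of Bode's sensitivity integral (Bode 1945), by which damping at some frequencies must be paid for at others. The main new step is to rewrite an arbitrary inertial method as a delay equation and to control it by a single measure of its total delay.

Section 2 contains the tools we need. The general lower bound and its sharpness are proved in Sect. 3. Section 4 treats inertial extragradient methods, and Sect. 5 illustrates the results on particular algorithms.

## 2 Preliminaries

From now on $C=H$. A mapping $F:H\to H$ is called

(i) *$\gamma$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\gamma=0$;

(ii) *$L$-Lipschitz* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$;

(iii) *bilinear* if $F(x)=B(x-x^*)$ with $B$ bounded, linear and skew-adjoint, as for a solvable bilinear saddle point problem.

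Under (i) with $\gamma>0$ and (ii), the bifunction $\langle F(x),y-x\rangle$ is $\gamma$-strongly pseudomonotone and of Lipschitz type with both constants $L/2$. It therefore satisfies Condition 1 of Hai et al. (2024).

The symbols $c,C_0,C_1,\dots$ denote positive absolute constants, which may differ between statements. Constants in $O(\cdot)$ are also absolute.

Our hard problems have the following form. Let $\nu$ be a nonzero measure on $[-1,1]$ of mass at most $1$. Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space, and put $(Bx)(\omega)=\mathrm i\omega x(\omega)$. Then $B$ is skew-adjoint and $\|B\|\le1$. If $x_0$ is the positive constant function of norm $R$, every real rational function $Q$ without poles on $\mathrm i[-1,1]$ satisfies

$$\|Q(B)x_0\|^2\ge R^2\int|Q(\mathrm i\omega)|^2\,d\nu(\omega). \tag{3}$$

**Remark 2.1** Let $\widetilde B$ be the compression of $B$ to the real span of $x_0,Bx_0,\dots,B^Nx_0$. Then $\widetilde B$ is skew-adjoint, $\|\widetilde B\|\le1$, and $Q(\widetilde B)x_0=Q(B)x_0$ for every real polynomial $Q$ of degree at most $N$. For such polynomials, dimension $N+1$ therefore suffices.

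**Lemma 2.1** *Every polynomial $P$ of degree at most $N$ satisfies*
$$|P(\omega)|\le (N+1)(1+2|\omega|)^N\|P\|_{L^2(-1,1)}\qquad\forall\omega\in\mathbb C.$$

*Proof* Laplace's formula $P_j(\omega)=\frac1\pi\int_0^\pi(\omega+\sqrt{\omega^2-1}\cos t)^j\,dt$ for the Legendre polynomials gives $|P_j(\omega)|\le(1+2|\omega|)^j$. Expand $P$ in the orthonormal system $\sqrt{j+1/2}\,P_j$ and apply the Cauchy–Schwarz inequality. ∎

We use the maximum principle in the following standard form (Ransford 1995, Chapters 3 and 4). Let $U$ be subharmonic and bounded above on a half-disc, a rectangle or a strip. Let $g$ be a piecewise continuous boundary function that is bounded above. If $\limsup U\le g$ at all but finitely many boundary points, then $U(z)$ is at most the integral of $g$ against harmonic measure at $z$.

**Lemma 2.2**

(i) *In the half-disc $\{\operatorname{Re}p>0,\ |p|<1\}$, the harmonic measure of the arc at a point $p$ with $|p|\le1/2$ is at most $2\operatorname{Re}p$.*

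(ii) *In the strip $\{0<\operatorname{Re}\chi<\pi/2\}$, harmonic measure at $\pi/6$ has the densities*
$$\frac{\sqrt3}{\pi(2\cosh2t-1)}\ \text{ at }\chi=\mathrm it,\qquad \frac{\sqrt3}{\pi(2\cosh2t+1)}\ \text{ at }\chi=\frac\pi2+\mathrm it .$$
*The left side has mass $2/3$.*

(iii) *Let $\mu_\ell$ be harmonic measure at $\pi/6$ in the rectangle $\{0<\operatorname{Re}\chi<\pi/2,\ |\operatorname{Im}\chi|<\ell\}$. The horizontal sides have total mass at most $2/\sinh2\ell$. On the vertical sides, $\mu_\ell$ increases to the measure in* (ii) *as $\ell\to\infty$.*

*Proof* The measure in (i) equals $\frac2\pi\arctan\frac{2\operatorname{Re}p}{1-|p|^2}$. Part (ii) is the Poisson kernel of the strip. In (iii), comparison with a half-strip bounds the mass of each horizontal side by $\frac2\pi\arctan\frac{\sin(\pi/3)}{\sinh 2\ell}$. Harmonic measure increases with the domain and the horizontal mass tends to zero, which gives the last assertion. ∎

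The next two known results are used only to show that our lower bounds are attained.

**Lemma 2.3** *Let $F:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz, with $F(x^*)=0$.*

(i) (Gorbunov et al. 2022) *The iteration $z_{k+1}=z_k-\lambda F(z_k-\lambda F(z_k))$ with $\lambda=1/(2L)$ satisfies*
$$\|F(z_k)\|^2\le\frac{16L^2\|z_0-x^*\|^2}{3(k+1)}.$$

(ii) (Lee and Kim 2021) *The iteration*
$$z_{k+1/2}=\frac{z_0+kz_k}{k+1}-\frac{k}{(k+1)L}F(z_k),\qquad z_{k+1}=\frac{z_0+kz_k}{k+1}-\frac1LF(z_{k+1/2})$$
*satisfies $\|F(z_k)\|\le2L\|z_0-x^*\|/k$ for $k\ge1$.*

Finally, if $x^+=x-\lambda F(y)$, then expanding the squares gives

$$\|x^+-x^*\|^2=\|x-x^*\|^2-\|x-y\|^2+\|x^+-y\|^2-2\lambda\langle F(y),y-x^*\rangle. \tag{4}$$

## 3 Complexity analysis

We study a general scheme with base points $x_k$ and trial points $y_k$.

**Algorithm 3.1**

*Initialization.* Choose $x_0\in H$ and set $k=0$.

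*Step 1.* Choose real numbers $d_{k,0},\dots,d_{k,k}$ and find $y_k$ with
$$y_k=x_k-\sum_{j=0}^kd_{k,j}F(y_j).$$

*Step 2.* Choose real numbers $\alpha_{k,0},\dots,\alpha_{k,k}$ and compute
$$x_{k+1}=x_k-\sum_{j=0}^k\alpha_{k,j}F(y_j).$$
Increase $k$ by one and go to Step 1.

For given $L>0$ and $m\ge1$ we impose the following condition.

**Condition 1**

- (A1) $\alpha_{k,j}\ge0$ for all $j\le k$.
- (A2) $\sum_{j=0}^k|d_{k,j}|\le m/L$ and $|d_{k,k}|\le1/L$ for all $k$.

**Remark 3.1** The coefficients $\alpha_{k,j}$ with $j<k$ represent inertia, and they have no upper bound. The coefficients $d_{k,j}$ represent extrapolation or proximal steps. We call the scheme *explicit* if all $d_{k,k}$ vanish. The extragradient method of Lemma 2.3(i) has $m=1$. The first $n$ iterations of the anchored method in Lemma 2.3(ii) fit the scheme with $x_k\equiv x_0$ and $m$ of order $n$.

A planar rotation cannot give the bound we are after. If its frequency is $\omega\le L$, then after $O(L/\omega)$ extragradient steps the vectors $F(y_j)$ positively span the plane, and Step 2 can jump to the solution.

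For linear $F$, the iterates are rational functions of $F$ applied to $x_0$. Let the variable $w$ stand for $-8F/L$, and multiply all coefficients by $L/8$ without changing their names. We obtain

$$X_0=1,\qquad Y_k=X_k+w\sum_{j\le k}d_{k,j}Y_j,\qquad X_{k+1}=X_k+w\sum_{j\le k}\alpha_{k,j}Y_j, \tag{5}$$

where now $\alpha_{k,j}\ge0$, $\sum_j|d_{k,j}|\le m/8$ and $|d_{k,k}|\le1/8$.

The first lemma introduces a function $G$ that measures the total delay of the scheme. Delay can increase the growth of these rational functions away from the real axis, but it decreases their growth on the real axis by a comparable amount.

**Lemma 3.1** *Let $W=Y_n+\sum_{j<n}\beta_jY_j$ with $\beta_j\ge0$, and let $0<a\le1/m$. There are a number $\sigma\ge0$ and a nondecreasing function $G:[1,\infty)\to[0,\infty)$, with $G(r)/r^2$ nonincreasing, such that $W(a)\ge e^\sigma/2$ and the following holds. For $ma|\zeta|\le1$, the function*
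$$\Theta(\zeta)=\log\left|\frac{W(a\zeta)}{W(a)}\right|-\sigma(\operatorname{Re}\zeta-1)$$
*satisfies*
$$\Theta(\zeta)\le 4G(|\zeta|)+ma\sigma|\zeta|^2+1\qquad\text{if }\operatorname{Re}\zeta\ge1, \tag{6}$$
$$\Theta(\zeta)\le-\tfrac1{20}G(\zeta)+ma\sigma\zeta^2+1\qquad\text{if }\zeta\text{ is real and }\zeta\ge2. \tag{7}$$

*Proof* A star denotes a running maximum of moduli, as in $X_k^*=\max_{j\le k}|X_j|$.

*Step 1: normalization.* For $|w|\le1/m$, (5) gives $Y_k^*\le X_k^*+Y_k^*/8$. Hence

$$|Y_k(w)-X_k(w)|\le\frac{m|w|}7X_k^*(w). \tag{8}$$

For real $w\in(0,1/m]$, induction now shows that $1=X_0\le X_1\le\cdots$ and $Y_k\ge\frac67X_k$. Put $s_k=\log X_k(a)$ and $\sigma=s_n$. Then $W(a)\ge Y_n(a)\ge e^\sigma/2$.

Fix $w=a\zeta$ with $\operatorname{Re}\zeta\ge1$ and $m|w|\le1$. Set
$$Z_k=\frac{X_k(w)}{X_k(a)},\qquad V_k=\frac{Y_k(w)}{Y_k(a)},\qquad \varepsilon=\frac{m|w|}3\le\frac13 .$$
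Since $X_k(a)$ is nondecreasing in $k$, we have $X_k^*(w)\le Z_k^*X_k(a)$. Applying (8) at $w$ and at $a\le|w|$ gives

$$|V_k-Z_k|\le\frac{2m|w|/7}{1-1/7}\,Z_k^*=\varepsilon Z_k^*. \tag{9}$$

The ratio $W(w)/W(a)$ is a convex combination of $V_0,\dots,V_n$. Therefore

$$\Theta(\zeta)\le1+\log Z_n^*-\sigma(\operatorname{Re}\zeta-1). \tag{10}$$

*Step 2: a delay equation.* If $s_{k+1}=s_k$, then all $\alpha_{k,j}$ vanish and $Z_{k+1}=Z_k$. Otherwise, for $s\in(s_k,s_{k+1})$ and $j\le k$, put
$$p_j(s)=\frac{a\,\alpha_{k,j}Y_j(a)}{e^{s_{k+1}}-e^{s_k}} .$$
These numbers are nonnegative, sum to one and do not depend on $\zeta$. On the same interval define $Z$ by
$$e^sZ(s)=X_k(w)+\zeta(e^s-e^{s_k})\sum_{j\le k}p_j(s)V_j .$$
By (5), $Z$ extends continuously to $[0,\sigma]$, with $Z(s_k)=Z_k$. Between the nodes it satisfies

$$Z'(s)+Z(s)=\zeta\sum_jp_j(s)V_j. \tag{11}$$

Define
$$G(r)=r\int_0^\sigma\sum_jp_j(s)\min\{1,r(s-s_j)\}\,ds .$$
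Then $G$ is nondecreasing and $G(r)/r^2$ is nonincreasing.

*Step 3: proof of* (6). Let $P(s)=e^{-(\zeta-1)s}Z(s)$ and $P^*(s)=\max_{[0,s]}|P|$. Since $\operatorname{Re}\zeta\ge1$, we have $|e^{-(\zeta-1)s}|Z_j^*\le P^*(s)$ whenever $s_j\le s$. By (9) and (11),

$$|P'(s)|\le|\zeta|\sum_jp_j(s)\left|e^{-(\zeta-1)(s-s_j)}P(s_j)-P(s)\right|+\varepsilon|\zeta|P^*(s). \tag{12}$$

Each modulus in the sum is at most $2P^*(s)$, so $|P'|\le3|\zeta|P^*$. We also have $|e^{-(\zeta-1)t}-1|\le|\zeta-1|t\le|\zeta|t$ for $t\ge0$. Thus the same modulus is also at most $4|\zeta|(s-s_j)P^*(s)$. Inserting both bounds in (12) gives
$$|P'(s)|\le\Big(4|\zeta|\sum_jp_j(s)\min\{1,|\zeta|(s-s_j)\}+\varepsilon|\zeta|\Big)P^*(s).$$
Since $P^*(s)\le1+\int_0^s|P'|$, Gronwall's inequality yields
$$\log P^*(\sigma)\le4G(|\zeta|)+\varepsilon|\zeta|\sigma .$$
Now (6) follows from (10) and $Z_n^*\le e^{(\operatorname{Re}\zeta-1)\sigma}P^*(\sigma)$.

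*Step 4: proof of* (7). Let $\zeta\ge2$ be real, so that all $Z_k$ are positive. Put
$$q(s)=\sum_jp_j(s)\big(1-e^{-(\zeta-1)(s-s_j)/2}\big)\in[0,1],$$
$$\Phi(s)=\exp\int_0^s\Big[(\zeta-1)\Big(1-\frac{q(t)}2\Big)+\zeta\varepsilon\Big]dt .$$
The function $\Phi$ increases with logarithmic derivative at least $(\zeta-1)/2$. Hence
$$\sum_jp_j(s)\Phi(s_j)\le(1-q(s))\Phi(s).$$

We claim that $Z\le\Phi$. This holds at $0$. Suppose that it holds on $[0,s_k]$. By (9), $V_j\le(1+\varepsilon)\Phi(s_j)$ for $j\le k$. On $(s_k,s_{k+1})$, equation (11) then gives
$$Z'+Z\le\zeta(1+\varepsilon)(1-q)\Phi\le\Big(\zeta-\frac{\zeta-1}2q+\zeta\varepsilon\Big)\Phi=\Phi'+\Phi .$$
So $e^s(Z-\Phi)$ is nonincreasing there, and the claim follows by induction. In particular,
$$\log Z_n^*\le\log\Phi(\sigma)=(\zeta-1)\sigma-\frac{\zeta-1}2\int_0^\sigma q(s)\,ds+\zeta\varepsilon\sigma .$$
Finally, $(\zeta-1)/2\ge\zeta/4$, and $1-e^{-t/4}\ge\frac15\min\{1,t\}$ for $t\ge0$. Therefore $\frac{\zeta-1}2\int_0^\sigma q\ge G(\zeta)/20$, and (10) gives (7). ∎

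We have no a priori bound on $G$. The next lemma shows that none is needed: the negative term in (7) is present at every scale, and its accumulated effect outweighs the positive term in (6).

**Lemma 3.2** *There are absolute constants $S_0\ge8$ and $C_1$ with the following property. Let $S\ge S_0$, $E\ge1$ and $M\ge0$. Let $G:[1,\infty)\to[0,\infty)$ be nondecreasing, with $G(r)/r^2$ nonincreasing. Suppose that $U$ is subharmonic on $\{\operatorname{Re}z>0,\ |z|<S\}$, that $U(1)\ge-1$, and that on this half-disc*

(a) *$U(z)\le-M+ES\operatorname{Re}z$;*

(b) *$U(z)\le16G(|z|)+E|z|^2$ if $\operatorname{Re}z\ge1$;*

(c) *$U(z)\le-G(z)/20+Ez^2$ if $z$ is real and $z\ge2$.*

*Then $M\le C_1E$.*

*Proof* The integral of $\cosh^2t$ against the second density in Lemma 2.2(ii) is infinite. By Lemma 2.2(iii), we can therefore fix an absolute constant $\ell\ge1$ such that

$$\mu_\ell(\text{left side})\ge\frac12,\qquad\int_{\text{right side}}\cosh^2(\operatorname{Im}\chi)\,d\mu_\ell\ge1440. \tag{13}$$

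Put $K=2\cosh\ell$, $S_0=4K$ and $g=G(K)/K^2$. Then $G(r)\ge gr^2$ for $1\le r\le K$, and $G(r)\le g\max\{K^2,r^2\}$ for all $r\ge1$.

First consider the rectangle $0<\operatorname{Re}z<1$, $|\operatorname{Im}z|<S/2$. On its closure, the harmonic function
$$\Psi(z)=(16g+4E)\big(K^2+2-\operatorname{Re}(z^2)\big)$$
is at least $(16g+4E)(K^2+1+(\operatorname{Im}z)^2)$. It dominates the boundary values of $U$ on the left side by (a), and on the right side by (b). On the horizontal sides, (a) gives $U\le ES\le4E(\operatorname{Im}z)^2\le\Psi$. Hence $U\le\Psi$ in the rectangle. Together with (b), this shows that

$$U(z)\le(48g+12E)K^2\qquad\text{for }\operatorname{Re}z>0,\ |z|\le K. \tag{14}$$

The map $z=2\sin\chi$ sends the rectangle of Lemma 2.2(iii) into the region in (14), and it sends $\pi/6$ to $1$. We bound $U(2\sin\chi)$ on each side.

- The left side goes to the imaginary axis, where $\limsup U\le-M$.
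- The point $\pi/2+\mathrm it$ goes to $2\cosh t\in[2,K]$, where $U\le-\frac g5\cosh^2t+EK^2$ by (c).
- On the horizontal sides we use (14). Their total mass is at most $2/\sinh2\ell=4K^{-2}\coth\ell\le6K^{-2}$.

The maximum principle and (13) give
$$-1\le U(1)\le-\frac M2+12EK^2+g\Big(48\cdot6-\frac{1440}5\Big)=-\frac M2+12EK^2 .$$
Thus $M\le(2+24K^2)E$. ∎

We can now prove the main result.

**Theorem 3.1** *There are absolute constants $c,C_0>0$ with the following property. Let $n\ge1$, $m\ge1$, $L,R>0$ and $0\le\gamma\le cL/m$. Then there exist a Hilbert space $H$, a linear $\gamma$-strongly monotone $L$-Lipschitz mapping $F$ and a point $x_0$ with $\|x_0\|=R$, such that every run of Algorithm 3.1 from $x_0$ under Condition 1 satisfies*

$$\Big\|F(y_k)+\sum_{j<k}\beta_jF(y_j)\Big\|\ \ge\ \frac{cLR}{\sqrt{m(n+m)}}\;e^{-C_0n\gamma/L} \tag{15}$$

*for all $k\le n$ and all $\beta_j\ge0$. If only explicit schemes are considered, one can take $\dim H\le n+2$.*

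*Proof* *Step 1: the problem.* Put
$$a_0=\frac1{4S_0},\quad N=n+m,\quad\theta=\frac{8\gamma}L,\quad a=\max\Big\{\frac{a_0}{\sqrt{mN}},\theta\Big\},\quad b=a+\theta .$$
We require $c\le a_0/8$. Then
$$m\theta\le ma\le a_0,\qquad Na\ge a_0,\qquad a\le b\le2a .$$
Take $B$ and $x_0$ as in Sect. 2, with
$$d\nu(\omega)=\frac{b\,d\omega}{\pi(b^2+\omega^2)}\quad\text{on }[-1,1],$$
and let $F=\frac L8(\theta I-B)$. This mapping is $\gamma$-strongly monotone and $\|F\|<L$. In particular, Step 1 of the algorithm determines $y_k$ uniquely, and $y_k=Y_k(B-\theta I)x_0$.

Fix a run, an index $k\le n$ and numbers $\beta_j\ge0$. Apply Lemma 3.1 to $W=Y_k+\sum_{j<k}\beta_jY_j$, and set
$$Q(p)=(p-\theta)W(p-\theta),\qquad\delta^2=\int|Q(\mathrm i\omega)|^2d\nu .$$
We have $\delta>0$ because $Q(b)=aW(a)>0$. By (3), the left side of (15) is at least $LR\delta/8$. Since $N\theta\le n\theta+1$, it suffices to prove

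$$\log(a/\delta)\le O(1+N\theta). \tag{16}$$

We may assume that $\delta\le a$.

*Step 2: from a mean square bound to a pointwise bound.* By induction in (5), $Y_k\prod_{j\le k}(1-d_{j,j}w)$ is a polynomial of degree at most $k$. Thus $Q$ is a polynomial of degree at most $N$, divided by at most $N$ linear factors. For $|p|\le1$, these factors have moduli in $[3/4,5/4]$. The density of $\nu$ is at least $a_0/(2\pi N)$. Lemma 2.1 therefore gives
$$|Q(p)|\le(N+1)5^N\sqrt{2\pi N/a_0}\;\delta\le e^{C_2N}\delta\qquad(|p|\le1).$$

Let $h$ be the Poisson integral, in the right half-plane, of the boundary function
$$\tfrac12\log\big(1+|Q(\mathrm i\omega)|^2/\delta^2\big)\,\mathbf 1_{[-1,1]}(\omega).$$
Then $h\ge0$. The density of $\nu$ is the Poisson kernel at $b$, so $\log(1+t)\le t$ gives $h(b)\le1/2$.

The function $\log(|Q|/\delta)-h$ is subharmonic and at most $C_2N$ in the unit half-disc. Its boundary values on the open diameter are nonpositive. By Lemma 2.2(i),

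$$\log\frac{|Q(p)|}\delta-h(p)\le2C_2N\operatorname{Re}p\qquad(\operatorname{Re}p>0,\ |p|\le1/2). \tag{17}$$

Take $p=b$ and use $Q(b)\ge ae^\sigma/2\ge\delta e^\sigma/2$. Since $Na\ge a_0$, we obtain

$$\sigma\le\log2+\tfrac12+4C_2Na\le C_3Na. \tag{18}$$

*Step 3: application of Lemma 3.2.* Put
$$S=\frac1{4ma}\ge S_0,\qquad E=4+(16C_2+4C_3)mNa^2,\qquad M=\log\frac a{2\delta}-C_3N\theta .$$
If $M<0$, then (16) holds, so assume that $M\ge0$. For $\operatorname{Re}z>0$ and $|z|<S$, define
$$\zeta=\frac{bz-\theta}a=1+\frac ba(z-1),\qquad U(z)=\log\left|\frac{Q(bz)}{Q(b)}\right|-\sigma(\operatorname{Re}\zeta-1)-h(bz).$$
Here $|bz|\le1/2$. The function $U$ is subharmonic, and $U(1)=-h(b)\ge-1$.

Since $\operatorname{Re}\zeta\ge-\theta/a$ and $Q(b)\ge ae^\sigma/2$, inequalities (17) and (18) give
$$U(z)\le2C_2Nb\operatorname{Re}z+\log\frac{2\delta}a+\frac{\sigma\theta}a\le ES\operatorname{Re}z-M .$$
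This is (a).

If $\operatorname{Re}z\ge1$, then $\operatorname{Re}\zeta\ge1$ and $|z|\le|\zeta|\le2|z|$. It follows that
$$ma|\zeta|\le1,\qquad G(|z|)\le G(|\zeta|)\le4G(|z|).$$
Moreover, $U(z)\le\Theta(\zeta)+\log|\zeta|$ because $h\ge0$, and (18) gives
$$ma\sigma|\zeta|^2+1+\log|\zeta|\le4(1+ma\sigma)|z|^2\le E|z|^2 .$$
Thus (6) and (7) imply (b) and (c).

Lemma 3.2 yields $M\le C_1E$. Since $mNa^2=\max\{a_0^2,mN\theta^2\}\le1+N\theta$, this proves (16).

For an explicit scheme, $Q$ is a polynomial of degree at most $n+1$. The statement about the dimension follows from Remark 2.1. ∎

The problem in Theorem 3.1 depends on the horizon $n$. In infinite dimension, one problem serves for all horizons.

**Corollary 3.1** *Let $L>0$ and $m\ge1$, and let $\{r_n\}$ be positive and nonincreasing with $\sum r_n^2<\infty$. There exist a bilinear $L$-Lipschitz mapping $F$ on a Hilbert space and a point $x_0$ such that every run of Algorithm 3.1 from $x_0$ under Condition 1 satisfies $\|F(y_n)\|\ge r_n$ for all $n\ge1$.*

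*Proof* For $j\ge0$, take the problem of Theorem 3.1 with $\gamma=0$, horizon $2^{j+1}$ and radius
$$R_j=\frac{r_{2^j}\sqrt{m(2^{j+1}+m)}}{cL}.$$
By Cauchy's condensation test, $\sum R_j^2<\infty$, so we may form the direct sum of these problems. Each component of a run is a run with the same coefficients. For $2^j\le n<2^{j+1}$, the $j$th component gives $\|F(y_n)\|\ge r_{2^j}\ge r_n$. ∎

For example, one may take $r_n=1/(\sqrt n\log(n+1))$. Square summability cannot be dropped, because (4) shows that the extragradient method with $\lambda=1/(2L)$ has square summable residuals.

We next show that for $\gamma=0$ the order in Theorem 3.1 is attained without inertia. The construction combines Lemma 2.3(ii) with the hybrid proximal extragradient step of Solodov and Svaiter (1999).

**Theorem 3.2** *Let $L>0$ and $1\le m\le n$. There is an explicit scheme satisfying Condition 1, with $\alpha_{k,j}=0$ for $j<k$, such that*
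$$\min_{k\le n}\|F(y_k)\|=O\Big(\frac{LR}{\sqrt{mn}}\Big)$$
*for every monotone $L$-Lipschitz $F:\mathbb R^d\to\mathbb R^d$ having a zero $x^*$ with $\|x_0-x^*\|\le R$.*

*Proof* If $m<e^{16}$, use Lemma 2.3(i). Otherwise put $p=\lfloor e^{-16}m\rfloor$ and $\lambda=p/L$. The scheme works in cycles.

Given a base point $x$, the mapping $F_x(z)=F(z)+(z-x)/\lambda$ is $2L$-Lipschitz and $\lambda^{-1}$-strongly monotone. Let $\bar x$ be its zero. Keeping the base point fixed, apply $16p$ iterations of Lemma 2.3(ii) to $F_x$, starting from $x$. Call the result $y$, and move the base point to $x^+=x-\lambda F(y)$.

A cycle has at most $33p$ trial points, each of the form $x-\sum_j d_jF(y_j)$. Let $D$ be the largest value of $\sum_j|d_j|$ so far in the cycle. A half-step increases $D$ by at most
$$\frac{1+D/\lambda}{2L}=\frac{D+\lambda}{2p}.$$
Hence $D+\lambda\le\lambda(1+\frac1{2p})^{32p}\le m/L$, and Condition 1 holds.

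Put $e=\lambda F_x(y)=y-x^+$. Lemma 2.3(ii) gives $\|e\|\le\|x-\bar x\|/4$, and strong monotonicity gives $\|y-\bar x\|\le\|e\|$. Therefore $\|e\|\le\|x-y\|/3$ and $\lambda\|F(y)\|\le\frac43\|x-y\|$. By (4),
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac89\|x-y\|^2\le\|x-x^*\|^2-\tfrac12\lambda^2\|F(y)\|^2 .$$
At least $n/(66p)$ cycles are completed by index $n$. One of them therefore ends with $\|F(y)\|^2\le132L^2R^2/(pn)$. ∎

**Remark 3.2** Under Condition 1, the optimal order is thus determined by $m$ and $n$. In particular, the accelerated order $1/n$ requires $m$ to be at least of order $n$, whatever inertia is used. The constant $c$ produced by Lemma 3.2 is very small, and we have not tried to optimize it.

## 4 Application to inertial extragradient methods

We now turn to a version of (2) with unlimited memory and two independent stepsizes.

**Algorithm 4.1**

*Initialization.* Choose $u_0=u_1\in H$ and set $k=1$.

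*Step 1.* Choose $\rho_{k,1},\dots,\rho_{k,k}\ge0$ and $\lambda_k>0$, and compute
$$t_k=u_k+\sum_{j=1}^k\rho_{k,j}(u_j-u_{j-1}),\qquad v_k=t_k-\lambda_kF(t_k).$$

*Step 2.* Choose $\eta_k>0$ and compute
$$u_{k+1}=t_k-\eta_kF(v_k).$$
Increase $k$ by one and go to Step 1.

Let $\mathcal K_k$ be the convex cone generated by $-F(v_1),\dots,-F(v_k)$, with $\mathcal K_0=\{0\}$. Since $u_0=u_1$, induction gives

$$t_k-u_k\in\mathcal K_{k-1},\qquad u_{k+1}-u_k\in-\eta_kF(v_k)+\mathcal K_{k-1},\qquad t_{k+1}-t_k\in-\eta_kF(v_k)+\mathcal K_k. \tag{19}$$

**Theorem 4.1** *There are absolute constants $c,C_0>0$ with the following property. Let $n\ge1$, $m\ge1$, $L,R>0$ and $0\le\gamma\le cL/m$. In dimension at most $2n+2$, there exist a linear $\gamma$-strongly monotone $L$-Lipschitz mapping $F$ and a point $u_1$ of norm $R$, such that every run of Algorithm 4.1 from $u_1$ with all $\lambda_k\le m/L$ satisfies*
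$$\min\Big\{\|F(t_k)\|,\ \|F(v_k)\|,\ \|F(u_{k+1})\|,\ \frac{\|u_{k+1}-u_k\|}{\eta_k}\Big\}\ge\frac{cLR\,e^{-C_0n\gamma/L}}{\sqrt{m(n+m)}}$$
*for $1\le k\le n$.*

*Proof* Put $x_{2k-2}=x_{2k-1}=y_{2k-2}=t_k$ and $y_{2k-1}=v_k$. By (19), this is an explicit run of Algorithm 3.1 satisfying Condition 1. Theorem 3.1 with horizon $2n$ bounds the first two quantities. By the second relation in (19), it also bounds the fourth. Finally, $u_{k+1}$ equals $t_{k+1}$ in the run obtained by setting all $\rho_{k+1,j}$ to zero, so the third quantity is bounded as well. ∎

**Remark 4.1** Take $\rho_{k,j}=0$ and $\eta_k=\lambda_k=1/(2L)$. If $F:\mathbb R^d\to\mathbb R^d$ is $\gamma$-strongly monotone and $L$-Lipschitz with a zero $x^*$, then (4) gives
$$\|u_{k+1}-x^*\|^2\le\|u_k-x^*\|^2-\tfrac34\|u_k-v_k\|^2-\tfrac\gamma L\|v_k-x^*\|^2\le\Big(1-\frac\gamma{4L}\Big)\|u_k-x^*\|^2 .$$
Use this for the first half of the iterations and Lemma 2.3(i) for the second half. With $R=\|u_1-x^*\|$, the result is
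$$\|F(u_{n+1})\|=O\big(LRn^{-1/2}e^{-n\gamma/(16L)}\big).$$
For fixed $m$, this matches Theorem 4.1 up to the constant factor and the constant in the exponent. The main information in the lower bound is the factor $n^{-1/2}$, which governs the range $n\le L/\gamma$.

We now remove the bound on the stepsizes and assume instead that $\eta_k\ge\lambda_k$, as is the case in (2). Some such assumption is needed: with $\eta_k<\lambda_k$ and unbounded stepsizes, the rate $O(n^{-1+\varepsilon})$ is possible on bilinear problems (Wu et al. 2026).

For linear $F$, (19) shows that $t_k=T_k(-F)u_1$, where

$$T_1=1,\qquad T_{k+1}=e_kT_k+\sum_{j\le k}\beta_{k,j}(e_j-1)T_j,\qquad e_k(w)=1+\lambda_kw+\lambda_k^2w^2, \tag{20}$$

for some numbers $\beta_{k,j}\ge0$. Put
$$\varphi(x)=\log|1+\mathrm ix-x^2|=\tfrac12\log(1-x^2+x^4)=\tfrac12\log\frac{1+x^6}{1+x^2}.$$
This function is negative on $(0,1)$ and positive on $(1,\infty)$. The formula
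$$\int_0^\infty\log(1+x^p)\,x^{-1-\alpha}\,dx=\frac{\pi}{\alpha\sin(\pi\alpha/p)}\qquad(0<\alpha<p)$$
gives

$$\int_0^\infty\varphi(x)x^{-5/2}\,dx=0. \tag{21}$$

The critical exponent in (21), power-law stepsizes and the idea of averaging over a power law of frequencies are due to Wu et al. (2026). The next lemma provides a weight that also accounts for inertia.

**Lemma 4.1** *There is a probability density $\varrho$ on $(0,\infty)$, bounded above and below by positive multiples of $\min\{1,\omega^{-5/2}\}$, such that*
$$\int_0^\infty\log|T_{n+1}(\mathrm ia\omega)|\,\varrho(\omega)\,d\omega\ge0$$
*for all $n\ge1$, all $a>0$ and all $\lambda_k>0$, $\beta_{k,j}\ge0$ in* (20).

*Proof* Replacing $\lambda_k$ by $a\lambda_k$, we may take $a=1$. Let $\Gamma=T_{n+1}/(e_1\cdots e_n)$. The zeros of each $e_k$ lie in the open left half-plane, and $\deg T_{n+1}\le2n$. Hence $\Gamma$ is holomorphic and bounded on the closed right half-plane.

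*Step 1.* We show that

$$\Gamma(b)\ge1,\qquad0<\Gamma(\zeta b)\le\Gamma(b)^\zeta\qquad(b>0,\ \zeta\ge1). \tag{22}$$

Define $\xi_k\ge0$ by $T_{k+1}(b)=(1+\xi_k)e_k(b)T_k(b)$. Then $\Gamma(b)=\prod_{k\le n}(1+\xi_k)\ge1$. The numbers
$$q_k=\prod_{j\le k}\frac{e_j(\zeta b)}{e_j(b)}\prod_{j<k}\frac{1+\zeta\xi_j}{1+\xi_j}$$
are nondecreasing in $k$. We claim that $(e_kT_k)(\zeta b)\le q_k\,(e_kT_k)(b)$.

For $k=1$ this is an equality. Suppose that it holds up to $k$. The function $(1-1/e_j(s))/s$ is decreasing for $s>0$, and $(e_j-1)T_j=(1-1/e_j)e_jT_j$. Thus
$$\big((e_j-1)T_j\big)(\zeta b)\le\zeta q_k\big((e_j-1)T_j\big)(b)\qquad(j\le k).$$
By (20),
$$T_{k+1}(\zeta b)\le q_k(1+\zeta\xi_k)(e_kT_k)(b),$$
which proves the claim for $k+1$. For $k=n$, the last inequality reads $\Gamma(\zeta b)\le\prod_{k\le n}(1+\zeta\xi_k)$. Bernoulli's inequality now gives (22).

*Step 2.* The function $\log|\Gamma(bz)|-\operatorname{Re}z\,\log\Gamma(b)$ is subharmonic and bounded above in the right half-plane. It vanishes at $1$ and is nonpositive on $[2,\infty)$ by (22). Compose it with $z=2\sin\chi$ and apply the maximum principle in the strip of Lemma 2.2(ii). After the substitution $y=2\sinh t$, and by symmetry, we obtain

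$$\int_0^\infty\log|\Gamma(\mathrm iby)|\,\kappa(y)\,dy\ge0,\qquad\kappa(y)=\frac1{(1+y^2)\sqrt{4+y^2}}. \tag{23}$$

Integrate (23) over $b\ge1$ against $b^{-5/2}db$. The order of integration may be changed because $\log|\Gamma|$ is bounded above. This gives
$$\int_0^\infty\log|\Gamma(\mathrm i\omega)|\,\omega^{-5/2}J(\omega)\,d\omega\ge0,\qquad J(\omega)=\int_0^\omega y^{3/2}\kappa(y)\,dy .$$
The function $J$ is increasing and comparable to $\min\{1,\omega^{5/2}\}$. Let $\varrho$ be the probability density proportional to $\omega^{-5/2}J(\omega)$.

*Step 3.* By (21), every $\lambda>0$ satisfies
$$\int_0^\infty\varphi(\lambda\omega)\,\omega^{-5/2}J(\omega)\,d\omega=\int_0^\infty\varphi(\lambda\omega)\,\omega^{-5/2}\big(J(\omega)-J(1/\lambda)\big)\,d\omega\ge0,$$
because the last integrand is nonnegative. The lemma follows from
$$\log|T_{n+1}(\mathrm i\omega)|=\log|\Gamma(\mathrm i\omega)|+\sum_{k\le n}\varphi(\lambda_k\omega).$$
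∎

**Theorem 4.2** *Let $n\ge1$ and $L,R>0$.*

(i) *In dimension at most $2n+2$, there exist a bilinear $L$-Lipschitz mapping $F$ with $F(0)=0$ and a point $u_1$ of norm $R$, such that every run of Algorithm 4.1 from $u_1$ with all $\eta_k\ge\lambda_k$ satisfies*
$$\|F(u_{n+1})\|\ge cLRn^{-2/3}.$$

(ii) *There are stepsizes $\eta_k=\lambda_k$, depending only on $n$ and $L$, such that Algorithm 4.1 with all $\rho_{k,j}=0$ satisfies $\|F(u_{n+1})\|=O(LRn^{-2/3})$ for every bilinear $L$-Lipschitz $F$ having a zero within distance $R$ of $u_1$.*

*Proof* By scaling, let $L=R=1$.

(i) Put $a=n^{-2/3}$. Let $\mu$ be the probability measure with density $\varrho(\omega/a)/a$, and let $\nu$ be its restriction to $(0,1]$. Take $F=-B$ and $u_1=x_0$ as in Sect. 2. Setting all $\rho_{n+1,j}$ to zero, we have $u_{n+1}=t_{n+1}$.

Let $P(\omega)=\omega T_{n+1}(\mathrm i\omega)$ and $\delta^2=\int|P|^2d\nu$. By (3), $\|F(u_{n+1})\|\ge\delta$. By Lemma 4.1,

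$$\int\log|P|\,d\mu\ge\int\log\omega\,d\mu\ge\log a-O(1). \tag{24}$$

We bound $\int\log(|P|/\delta)\,d\mu$ from above. The interval $(0,1]$ contributes at most $\frac12\int|P|^2\delta^{-2}d\nu=\frac12$.

On this interval the density of $\mu$ is at least a constant multiple of $a^{3/2}=1/n$. Since $|P|$ is even, $\|P\|_{L^2(-1,1)}=O(\sqrt n\,\delta)$. As $\deg P\le2n+1$, Lemma 2.1 gives
$$\log(|P(\omega)|/\delta)\le O\big(n(1+\log\omega)\big)\qquad(\omega>1).$$
For $\omega>1$ the density of $\mu$ is $O(n^{-1}\omega^{-5/2})$, so this range contributes at most $O(1)$.

Together with (24), these estimates give $\log(a/\delta)\le O(1)$. Remark 2.1 gives the bound on the dimension.

(ii) For $0<\omega\le1$ we have $\varphi(\omega/\sqrt2)\le-\omega^2/8$. By the spectral theorem,

$$\|F(u_{n+1})\|\le\sup_{0<\omega\le1}\ \omega\exp\sum_{k=1}^n\varphi(\lambda_k\omega). \tag{25}$$

If $n<13$, take $\lambda_k=1/\sqrt2$. Otherwise put $N=\lfloor n/13\rfloor$ and
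$$\lambda_k=(N/k)^{2/3}\quad(k\le N),\qquad\lambda_k=1/\sqrt2\quad(N<k\le n).$$

Fix $\omega\in(0,1]$, and put $X=N\omega^{3/2}\le N$ and $\psi(x)=\varphi(x^{-2/3})$. Then $\varphi(\lambda_k\omega)=\psi(k/X)$ for $k\le N$, and $\int_0^\infty\psi=0$ by (21). Moreover,
$$\psi(x)=\tfrac43\log^+(1/x)+\varphi\big(\min\{x,1/x\}^{2/3}\big).$$
The last term has total variation $2\log\frac43<1$. Its sum over the points $k/X$, $k\le N$, therefore exceeds $X$ times its integral over $(0,N/X)$ by at most $1$. For the first term, Stirling's inequality gives
$$\sum_{k\le N}\log^+\frac Xk=\log\frac{X^{\lfloor X\rfloor}}{\lfloor X\rfloor!}\le X-\frac12\log X=X\int_0^{N/X}\log^+\frac1x\,dx-\frac12\log X .$$
Since $\psi(x)\ge-\frac12x^{-4/3}$, we obtain
$$\sum_{k\le N}\varphi(\lambda_k\omega)\le1-\frac23\log X-X\int_{N/X}^\infty\psi(x)\,dx\le1-\log(N^{2/3}\omega)+\frac32N\omega^2 .$$
There are at least $12N$ remaining steps, and they contribute at most $-\frac32N\omega^2$. Hence the right side of (25) is at most $eN^{-2/3}$. ∎

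**Remark 4.2** Part (i) rules out the order $1/n$ for Algorithm 4.1 with $\eta_k\ge\lambda_k$ on the class of monotone Lipschitz problems, whatever the stepsizes are. Part (ii) concerns bilinear problems only. We do not claim that $n^{-2/3}$ can be attained on nonlinear problems.

## 5 Illustrations

We close by applying the results to some particular algorithms.

**Example 1:** Consider the self-adaptive method of Hai et al. (2024) with $u_0=u_1$, as in their experiments. Their rule gives $\lambda_{k+1}\le\lambda_k+\tau_k$ for a nonnegative summable sequence $\{\tau_k\}$. Theorem 4.1 therefore applies with
$$m=\max\Big\{1,\ L\Big(\lambda_1+\sum_k\tau_k\Big)\Big\}.$$
Take $n\ge m$ and $\gamma=cL/n$. We obtain a strongly monotone problem on which the residual stays above a constant multiple of $LR/\sqrt{mn}$ for $n$ iterations. The same holds for their stopping quantity $\|u_{k+1}-u_k\|$ divided by $\lambda_k$. This is true for every $\rho\ge0$, and for every rule that changes $\rho\ge0$ during the run. On the same problem, the method of Lemma 2.3(ii) reaches the residual $2LR/n$.

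Theorem 4.2(i) shows in addition that no choice of $\lambda_1$ and $\{\tau_k\}$, even one depending on $n$, gives a worst-case order better than $n^{-2/3}$ on monotone problems.

**Example 2:** For a nonexpansive mapping $T$, the multi-step inertial Krasnosel'skiĭ–Mann iteration is
$$t_k=u_k+\sum_{j\le k}\rho_{k,j}(u_j-u_{j-1}),\qquad u_{k+1}=t_k+\eta_k(Tt_k-t_k).$$
Take $F$ and $u_0=u_1=x_0$ from Theorem 3.1 with $L=m=1$ and $\gamma=0$. The mapping $T=2(I+F)^{-1}-I$ is nonexpansive. With $v_k=(I+F)^{-1}t_k$, we have $v_k=t_k-F(v_k)$ and $Tt_k-t_k=-2F(v_k)$. Arguing as for (19), Condition 1 holds for all $\rho_{k,j}\ge0$ and $\eta_k\ge0$. Hence
$$\|t_k-Tt_k\|\ge\frac{2cR}{\sqrt{n+1}}\qquad(k\le n+1).$$
The choice $\eta_k=1/2$ gives the inertial proximal point method with unit proximal parameter. Variable proximal parameters in $(0,1]$ are covered in the same way.

**Example 3:** Some negative inertial parameters are also covered. In Algorithm 4.1, replace the definition of $t_k$ by
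$$t_k=u_k+\sum_{j=1}^s\rho_j(u_{k+1-j}-u_{k-j}),$$
with constant real $\rho_j$ and with $u_j=u_1$ for $j\le1$. Suppose that $\lambda_k,\eta_k\le\bar\lambda$, and that $1-\sum_j\rho_jz^j$ has no zero in the closed unit disc. Solving the recursion gives
$$u_{k+1}=u_1-\sum_{j\le k}h_{k-j}\eta_jF(v_j),$$
where $h_l$ converges geometrically to $h_\infty=(1-\sum_j\rho_j)^{-1}>0$.

Take $u_1-h_\infty\sum_{j<k}\eta_jF(v_j)$ as the base point for both $t_k$ and $v_k$. Then Condition 1 holds with some $m$ depending only on $L\bar\lambda$ and $\rho_1,\dots,\rho_s$. By Theorem 3.1, these methods cannot improve on the order $n^{-1/2}$ either, however the stepsizes are adapted within $(0,\bar\lambda]$.
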